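# Identifying Nonlinear High-Frequency Dynamics with Linear Tails from Temporal Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Many low-frequency series are sums over sub-periods that are never observed. Whether such sums determine the sub-period dynamics has been studied for linear models, and this paper gives a nonparametric answer. The high-frequency model is a stable Gaussian vector autoregression with a nonsingular companion matrix, plus a bounded term. The conditional law of that term is unrestricted on a bounded region of the state space and constant outside it. For a first-order model, in any dimension and for any frequency ratio, we prove that the law of the sums determines the whole transition kernel. For higher lag orders the same holds under an eigenvalue condition. When the nonlinear term is a compactly supported $p$-Hölder function of the lags and some series is seen only through its sums, the minimax sup-norm risk from $T$ periods is $(\log T)^{-p}$, up to powers of $\log\log T$. The main tool is an exponential tilt of the observed sums that switches off the nonlinearity after a single latent date.

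## 1 Introduction

Economic data arrive on several clocks at once, and the slowest series are often the ones of greatest interest. Many of them are flows. Quarterly output, for example, is the sum of three monthly outputs, none of which is observed. There are two ways to combine such a series with faster ones.

(i) **High-to-Low.** The fast series are compressed and used as regressors, as in MIDAS (Ghysels et al., 2007). Wang et al. (2026) replace the linear compression by shared ReLU networks and obtain a polynomial prediction error bound for the resulting depth-separable network.

(ii) **Low-to-High.** All series are modelled at the highest frequency, and the missing values are treated as latent (Chow and Lin, 1971; Mariano and Murasawa, 2003; Schorfheide and Song, 2015).

Only the second approach yields monthly paths and monthly responses to shocks. Wang et al. (2026) set it aside, partly because it has depended on linearity and Gaussianity, and they make the first approach nonparametric. This leaves a basic question. Can the second approach be nonparametric too, or does summation destroy the information that it would need? Nonparametric Low-to-High models are already in use (Huber et al., 2023), although aggregation is known to weaken the evidence of nonlinearity (Granger and Lee, 1999).

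The available identification theory is mostly linear. Anderson et al. (2016) prove generic identifiability of a vector autoregression (VAR) from mixed-frequency stocks or flows. Mlikota (2026) also identifies the latent frequency of a linear autoregression. Gong et al. (2015) and Tank et al. (2019) exploit non-Gaussian shocks in subsampled linear models. For nonlinear models, Liu et al. (2023) recover the causal graph from subsampled values, and Comte et al. (2009) estimate a diffusion from its integrals over shrinking intervals. Hu and Shum (2012) identify latent Markov models by assuming that certain integral operators are injective. We know of no published result that identifies a nonparametric autoregression from sums of fixed length.

There are three obstacles: (a) the state is never observed, so the data are not Markov; (b) the unknown function enters the observed law through an unbounded number of compositions; and (c) injectivity of the relevant operators is hard to verify. We get around them by weighting the data with the exponential of a suitable linear combination of the sums. The weight leaves the latent process unchanged up to one date and then pushes it far away, where the dynamics are linear. Exactly one nonlinear transition remains, and analytic continuation recovers it.

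The combination we use is built from the quasi-differences of Amemiya and Wu (1972). The use of extreme observations is in the spirit of identification at infinity (Chamberlain, 1986) and of the exponentially growing solutions of Sylvester and Uhlmann (1987). Here the extremes reveal the dynamics in the centre of the state space.

The paper makes three contributions.

1. We prove global identification for a stable Gaussian VAR with a nonsingular companion matrix, perturbed by a bounded term whose conditional law stops varying in the tails. The perturbation need not be small, smooth, monotone or deterministic. With one lag nothing more is required. With several lags we need an eigenvalue condition and identification of the linear part.
2. For a compactly supported $p$-Hölder regression term and a compact set of identified linear parts, a minimum distance estimator has sup-norm risk $O\{(\log\log T/\log T)^p\}$.
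3. If one series is observed only through its sums, every estimator has worst-case risk at least of order $(\log T\log\log T)^{-p}$ over that class.

In this class, nonparametric Low-to-High modelling is therefore possible, but only at a logarithmic rate.

Section 2 describes the model, the tilt and the estimator. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs. We write $|\cdot|$ for the Euclidean norm, $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, and $\mathscr F\sigma(\xi)=\int e^{i\xi^\top x}\sigma(dx)$. A tilde marks the quantities of a second model. The constants $C,\kappa>0$ may change from line to line and never depend on $T$.

## 2 Methodology

### 2.1 Data and Model Settings

Fix a dimension $d\ge1$, a lag order $K\ge1$ and a frequency ratio $S\ge2$. Let $z_s\in\mathbb R^d$ collect all series at the high-frequency date $s$, and let $Z_s=(z_s^\top,\dots,z_{s-K+1}^\top)^\top$. The model is the stationary solution of

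$$z_s=AZ_{s-1}+u_s+\epsilon_s,\qquad A=(A_1,\dots,A_K).\tag{2.1}$$

Given the past, $u_s$ has law $F(Z_{s-1},\cdot)$ for a Markov kernel $F$. The shock $\epsilon_s\sim N(0,\Sigma)$ is independent of $u_s$ and of the past. All of $A$, $\Sigma$ and $F$ are unknown. The kernel $F$ accommodates nonlinear means, conditional heteroskedasticity and non-Gaussian shocks. The usual nonparametric autoregression is the case

$$u_s=\nu+g(Z_{s-1}).\tag{2.2}$$

We call the Gaussian VAR obtained by deleting $u_s$ the *skeleton*, and denote its companion matrix by $\Phi$. The matrices $H$ and $J$ select the first and last blocks of the state, so that $HZ_s=z_s$ and $JZ_s=z_{s-K+1}$. Put $w(x)=1+x+\dots+x^{S-1}$.

Label the dates so that the $t$-th low-frequency period is $I_t=\{(t-1)S+1-K,\dots,tS-K\}$. The data are $o_1,\dots,o_T$. Here $o_t$ is a known linear function of $(z_s)_{s\in I_t}$, the same for every $t$, from which one can compute

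$$\bar z_t=\sum_{s\in I_t}z_s .$$

The least informative design is $o_t=\bar z_t$. A panel of daily series, monthly sums and quarterly sums is another example.

### 2.2 Switching Off the Nonlinearity

Consider $n$ periods, and let $N=nS-K$ be their last date. For $c=(c_s)_{1-K\le s\le N}$ put $\ell_c=\sum_sc_s^\top z_s$. We call $c$ *observable* if $\ell_c$ is a linear function of $o_1,\dots,o_n$. The law of the data then determines $\Lambda(c)=\mathbb Ee^{\ell_c}$.

A path corresponds one-to-one to its initial state $Z_0$ and its residuals $e_s=z_s-AZ_{s-1}$. Hence there are unique linear maps $a$ and $b_s$ such that every path satisfies

$$\ell_c=a(c)^\top Z_0+\sum_{s=1}^Nb_s(c)^\top e_s.\tag{2.3}$$

In model (2.1), $e_s=u_s+\epsilon_s$. Completing the square in each $\epsilon_s$ gives

$$\Lambda(c)=e^{Q(c)}\,\mathbb E_c\exp\Big\{a(c)^\top Z_0+\sum_{s=1}^Nb_s(c)^\top u_s\Big\},\qquad Q(c)=\frac12\sum_{s=1}^Nb_s(c)^\top\Sigma b_s(c).\tag{2.4}$$

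Under $\mathbb E_c$ the shock $\epsilon_s$ has mean $\Sigma b_s(c)$, while the kernel $F$ and the law of $(Z_0,u_1)$ are unchanged. These means contribute

$$M_s(c)=\sum_{j=1}^s\Phi^{s-j}H^\top\Sigma b_j(c)$$

to the state $Z_s$. We will move $c$ far along a direction $c^*$ with $a(c^*)=0$ and $M_s(c^*)\ne0$ for all $s$.

As an illustration, take (2.2) with $d=K=1$, $S=2$, $0<|A|<1$, $\nu=0$, and $g$ bounded with compact support. Then

$$\bar z_1=(1+A)z_0+e_1,\qquad \bar z_2-A^2\bar z_1=Ae_1+(1+A)e_2+e_3 .$$

Let $\ell_c=\theta\bar z_1+\lambda(\bar z_2-A^2\bar z_1)$. For large $\lambda$ the tilt pushes $z_1$ and $z_2$ out of the support of $g$, and

$$e^{-Q(c)}\Lambda(c)=\mathbb E\exp\{\theta(1+A)z_0+(\theta+\lambda A)g(z_0)\}+O(e^{-\kappa\lambda^2}).$$

The leading term is entire in $\lambda$ and grows at most exponentially. Two different functions of this kind cannot agree up to so small an error. The data therefore determine the law of $(z_0,g(z_0))$, which is carried by the graph of $g$.

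### 2.3 Minimum Distance Estimation

For estimation we use model (2.2), with parameter $\vartheta=(A,\Sigma,\nu,g)$ in a set $\Theta$ specified in Assumption 3 below. Take $n=8(dK)^2$. Let $P_\vartheta$ be the distribution function of $(o_1,\dots,o_n)$, and let $\widehat P$ be its empirical version, based on the $T-n+1$ overlapping windows. Define

$$\mathcal D^2(P,\tilde P)=\int\{P(x)-\tilde P(x)\}^2e^{-|x|^2}dx .$$

The estimator $\widehat\vartheta$ is any measurable choice in $\Theta$ that minimizes $\mathcal D(P_\vartheta,\widehat P)$ up to $1/T$. One exists because the weighted $L^2$ space is separable.

## 3 Theoretical Properties

Proposition 1 identifies the skeleton, and Proposition 2 isolates one nonlinear transition. Together they give identification in Theorem 1. Proposition 3 makes the argument quantitative and leads to the minimax bounds in Theorem 2.

**Assumption 1 (Skeleton).** The matrix $\Sigma$ is positive definite, and every eigenvalue $x$ of $\Phi$ satisfies $0<|x|<1$. If $K\ge2$, distinct eigenvalues have distinct $S$-th powers.

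**Definition 1 (Flat direction).** Let $\eta$ be a probability law on $\mathbb R^d$. A vector $V\in\mathbb R^{dK}\setminus\{0\}$ is *flat* if there are $\delta,\lambda_0>0$ and a translate $\eta_V$ of $\eta$ such that $F(Z,\cdot)=\eta_V$ whenever $|Z-\lambda V|\le\delta\lambda$ for some $\lambda\ge\lambda_0$.

**Assumption 2 (Boundedness and tails).** (i) The variables $u_s$ are bounded by a constant. (ii) For some $\eta$, either every nonzero direction is flat, or $K=1$ and the flat directions are dense.

The flat directions form an open set. Part (ii) holds if $F(Z,\cdot)$ is constant outside some bounded set, which may be unknown and arbitrarily large.

For $K=1$, part (ii) also covers $u_s=f(z_{s-1})+\xi_s$, where the $\xi_s$ are bounded and i.i.d. and $f$ is a bounded ReLU network or a sum of regression trees. Indeed, such an $f$ is affine on the cells of a finite hyperplane arrangement. If $V$ is parallel to none of the hyperplanes, the region in Definition 1 can be placed in one cell, and boundedness makes $f$ constant there.

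By Lemma A.1, the two assumptions guarantee a unique stationary solution.

**Proposition 1 (Identification of the skeleton).** *Suppose that two models satisfy Assumptions 1 and 2(i) and give the same law to $\{o_t\}$. Then so do their skeletons. Moreover, $(A,\Sigma)=(\tilde A,\tilde\Sigma)$ in each of the following cases:*

*(i) $K=1$;*

*(ii) the eigenvalues of $\Phi$ and $\tilde\Phi$ all lie in one set on which $x\mapsto x^S$ is injective, such as the sector $|\arg x|<\pi/S$.*

Case (ii) is the classical restriction against aliasing. Case (i) says that sums from a first-order model need no such restriction. Subsampled values behave differently: every second value of a Gaussian AR(1) has the same law under $A$ and $-A$.

Given laws $\eta_2,\dots,\eta_N$, consider the path that follows (2.1) up to date 1 and afterwards draws $u_s\sim\eta_s$ independently. Its moment generating function is

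$$\Lambda^\circ(c)=e^{Q(c)}\;\mathbb Ee^{a(c)^\top Z_0+b_1(c)^\top u_1}\prod_{s=2}^N\int e^{b_s(c)^\top u}\eta_s(du).\tag{3.1}$$

The next result shows that the data determine the observable law of this counterfactual path.

**Proposition 2 (Switching off the nonlinearity).** *Suppose that two models satisfy Assumptions 1 and 2, and let $n\ge4dK+1$. There are translates $\eta_s$ of $\eta$ and $\tilde\eta_s$ of $\tilde\eta$ with the following property. For each $C_0>0$ there are $C,\kappa>0$ such that, for every $\varepsilon>0$, the bound*

$$|\Lambda(c)-\tilde\Lambda(c)|\le\varepsilon e^{C_0|c|^2}\quad\text{for all observable }c\tag{3.2}$$

*implies $|\Lambda^\circ(c)-\tilde\Lambda^\circ(c)|\le C\varepsilon^\kappa$ for all observable $c$ with $|c|\le1$.*

**Theorem 1 (Identification from temporal sums).** *Suppose that two models of the form (2.1) satisfy Assumptions 1 and 2 and give the same law to $\{o_t\}$.*

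*(i) If $K=1$, then $A=\tilde A$, $\Sigma=\tilde\Sigma$, and $F(Z,\cdot)=\tilde F(Z,\cdot)$ for Lebesgue almost every $Z$.*

*(ii) For any $K$, the same conclusion holds if both skeletons belong to a family of Gaussian VARs that is identified from $\{o_t\}$. In particular, it holds in case (ii) of Proposition 1.*

Theorem 1 determines the law of the entire high-frequency process, and hence the conditional law of the missing values given the data. No high-frequency indicator is needed. When indicators are available, part (ii) transfers linear results, such as those of Anderson et al. (2016), to the nonparametric model.

We now turn to rates. For $p>0$, write $p=k+\beta$ with $k$ an integer and $0<\beta\le1$. The $p$-Hölder norm is the largest of the sup norms of the derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$.

**Assumption 3 (Parameter space).** Fix $p,B,R>0$. The set $\Theta$ consists of all $(A,\Sigma,\nu,g)$ such that $(A,\Sigma)\in\mathcal K$, $|\nu|\le B$, and $g$ has $p$-Hölder norm at most $B$ and vanishes outside $[-R,R]^{dK}$. The set $\mathcal K$ is nonempty, compact and semialgebraic. Its elements satisfy Assumption 1, and distinct elements give distinct skeleton laws to $\{o_t\}$.

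For $K=1$, every compact set on which Assumption 1 holds is contained in such a $\mathcal K$. To see this, cover it by finitely many small closed balls and use Proposition 1. The same is true for any $K$ under the sector condition.

**Proposition 3 (Stability).** *Under Assumption 3 there are $C,\kappa>0$ such that, for $\vartheta,\tilde\vartheta\in\Theta$ and $\varepsilon\in(0,e^{-3}]$ with $\mathcal D(P_\vartheta,P_{\tilde\vartheta})\le\varepsilon$,*

$$|A-\tilde A|+|\Sigma-\tilde\Sigma|+|\nu-\tilde\nu|\le C\varepsilon^\kappa,\qquad \|g-\tilde g\|_\infty\le C\Big\{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big\}^p .$$

**Theorem 2 (Minimax bounds).** *Suppose that Assumption 3 holds and that $T$ is sufficiently large.*

*(i) Uniformly over $\Theta$, the estimator of Section 2.3 satisfies*

$$\mathbb E\big(|\widehat A-A|+|\widehat\Sigma-\Sigma|+|\widehat\nu-\nu|\big)\le CT^{-\kappa},\qquad \mathbb E\|\widehat g-g\|_\infty\le C\Big(\frac{\log\log T}{\log T}\Big)^p .$$

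*(ii) If some coordinate of $z_s$ enters $o_t$ only through its sum over $I_t$, then every estimator $\check g$ satisfies*

$$\sup_\Theta\mathbb E|\check g(0)-g(0)|\ge\kappa\,(\log T\,\log\log T)^{-p}.$$

The lower bound holds even if the linear part is known and all other series are observed at every date. It already applies when $d=K=1$, so compositional structure of the kind used by Wang et al. (2026) cannot restore a polynomial rate. Their polynomial bound concerns a different target, the low-frequency forecast.

**Remark 1.** Logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991), and we use compact support to extrapolate Fourier transforms as in Meister (2007). The data here have no measurement error. The lower bound comes instead from shifting the phase of an oscillation in $g$ by $2\pi/S$. A sum of $S$ values is sensitive essentially only to the total of the $S$ phases, and that total changes by $2\pi$.

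## 4 Conclusion and Discussion

Within the class studied here, summation does not destroy the information about nonlinear high-frequency dynamics. It does reduce the rate at which those dynamics can be learned to a logarithmic one. The results are theoretical, and we make no computational claim for the estimator.

Three questions remain open. First, the two bounds in Theorem 2 differ by a factor $(\log\log T)^{2p}$. Second, the proofs use a Gaussian shock component, a nonsingular companion matrix and one common slope in the tails, so they do not cover regimes with different slopes at infinity. Third, we treat plain sums of a stationary series. The overlapping triangular weights that Mariano and Murasawa (2003) use for growth rates would need a replacement for Lemma A.2(ii).

---

# Appendix

## A.1 Proofs of Main Results

### A.1.1 Proof of Proposition 1

By Lemma A.1, $\ell_c$ differs from its skeleton counterpart by a bounded amount. Hence $2\lambda^{-2}\log\Lambda(\lambda c)$ converges, as $\lambda\to\infty$, to the skeleton variance of $\ell_c$. The skeletons are centred Gaussian, so the first claim follows. By the Yule–Walker equations, it remains to show that they have the same high-frequency autocovariances.

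(i) Let $\mathsf f(\omega)=(I-Ae^{-i\omega})^{-1}\Sigma(I-A^\top e^{i\omega})^{-1}$ and $\Delta=\tilde{\mathsf f}-\mathsf f$. Put $\omega_j=\omega+2\pi j/S$. The sums have the same spectral density under both skeletons, so $\sum_{j=0}^{S-1}|w(e^{i\omega_j})|^2\Delta(\omega_j)=0$. Since $|w(e^{i\omega_j})|^2=(1-\cos S\omega)/(1-\cos\omega_j)$,

$$\sum_{j=0}^{S-1}\frac{\Delta(\omega_j)}{1-\cos\omega_j}=0\qquad\text{for }S\omega\notin2\pi\mathbb Z.\tag{A.1}$$

The terms with $j\ne0$ are bounded near $\omega=0$, so $\Delta(\omega)=O(\omega^2)$. Thus $\mathsf f^{-1}-\tilde{\mathsf f}^{-1}=\mathsf f^{-1}\Delta\tilde{\mathsf f}^{-1}$ is a Hermitian trigonometric polynomial of degree at most one with a double zero at the origin. It must equal $(1-\cos\omega)W$ for a constant Hermitian matrix $W$.

It follows that $\Delta/(1-\cos\omega)=\mathsf fW\tilde{\mathsf f}$. Integrating (A.1) over $(0,2\pi/S)$ gives $\int_0^{2\pi}\mathsf fW\tilde{\mathsf f}\,d\omega=0$. Multiplying by $W$ and taking the trace gives $\int_0^{2\pi}|\mathsf f^{1/2}W\tilde{\mathsf f}^{1/2}|^2d\omega=0$. Hence $W=0$ and $\mathsf f=\tilde{\mathsf f}$.

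(ii) For $h\ge0$, the difference of the lag-$h$ autocovariances has the form $\sum_xp_x(h)x^h$. Here $x$ runs over the eigenvalues of both models, and each $p_x$ is a matrix polynomial. For the sums at lag $k\ge1$, the difference is

$$\sum_xx^{Sk}\sum_{|j|<S}(S-|j|)x^jp_x(Sk+j)=0 .$$

The numbers $x^S$ are distinct and nonzero, so each inner polynomial in $k$ vanishes. If $p_x\neq0$, the leading coefficient of that polynomial is the leading coefficient of $p_x$ times $S^{\deg p_x}w(x)w(1/x)$. This is nonzero because the zeros of $w$ lie on the unit circle. Hence every $p_x$ is zero. ∎

### A.1.2 Proof of Proposition 2

Let $q$ be the product of the characteristic polynomials of $\Phi^S$ and $\tilde\Phi^S$. The space $\mathcal E$ of Lemma A.2(ii) is then the same for both models, and $a=\tilde a=0$ on it. By that lemma and Assumption 2(ii), for each $s$ the set of $c\in\mathcal E$ with $M_s(c)$ flat is open and dense. The same holds for the second model. Choose $c^*$ in all of these finitely many sets. Let $\eta_s$ be the translate attached to $M_{s-1}(c^*)$, and define $\tilde\eta_s$ likewise.

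Fix an observable $c$ with $|c|\le1$, and put

$$c_\lambda=c+\lambda c^*,\qquad U(\lambda)=e^{-Q(c_\lambda)}\Lambda^\circ(c_\lambda).$$

We have $a(c_\lambda)=a(c)$, the state $Z_0$ is sub-Gaussian, and $u_1$ and the $\eta_s$ have bounded supports. By (3.1), $U$ is therefore entire, with

$$|U(\lambda)|\le e^{C(1+|\lambda|)}\qquad(\lambda\in\mathbb C).\tag{A.2}$$

*Step 1: the tilted path escapes.* Let $\lambda>0$ be large. Under $\mathbb E_{c_\lambda}$, write $\epsilon_s=\Sigma b_s(c_\lambda)+\epsilon_s^\circ$, where the $\epsilon^\circ_s$ are i.i.d. $N(0,\Sigma)$. Since $u_s$ is bounded,

$$\max_{s\le N}|Z_s-\lambda M_s(c^*)|\le C\big(1+|Z_0|+\max_{s\le N}|\epsilon_s^\circ|\big).$$

Take $u_s^\circ\sim\eta_s$, $2\le s\le N$, independent of each other and of $(Z_0,u_1,\epsilon^\circ)$. Construct the path recursively, setting $u_s=u^\circ_s$ whenever $Z_{s-1}$ lies in the flat region of $M_{s-1}(c^*)$ and drawing $u_s$ afresh otherwise. By the last display, $u_s=u_s^\circ$ for all $s\ge2$ outside an event of probability at most $Ce^{-\kappa\lambda^2}$.

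The integrand in (2.4) is at most $e^{C(1+\lambda+|Z_0|)}$, with either $u_s$ or $u_s^\circ$. The Cauchy–Schwarz inequality gives

$$|e^{-Q(c_\lambda)}\Lambda(c_\lambda)-U(\lambda)|\le Ce^{-\kappa\lambda^2}.\tag{A.3}$$

Both (A.2) and (A.3) hold for the second model as well.

*Step 2: the Gaussian factors nearly agree.* We may assume that $\varepsilon$ is small. Put $r=\kappa_0\sqrt{\log(1/\varepsilon)}$. Choose $\kappa_0$ so small that the right side of (3.2) is at most $\varepsilon^{1/2}$ at $rc^*$ and at $c_\lambda$ for $r\le\lambda\le2r$.

By (2.4) and $a(c^*)=0$, we have $|\log\Lambda(rc^*)-r^2Q(c^*)|\le Cr$, and likewise for the second model. In particular $\Lambda(rc^*)$ and $\tilde\Lambda(rc^*)$ are both at least $e^{-Cr}$, so their ratio lies in $[1/2,2]$. Hence $|Q(c^*)-\tilde Q(c^*)|\le C/r$. Expanding the quadratic forms gives

$$|\tilde Q(c_\lambda)-Q(c_\lambda)|\le Cr\qquad(\lambda\in\mathbb C,\ |\lambda|\le4r).\tag{A.4}$$

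*Step 3: continuation to $\lambda=0$.* Consider the entire function

$$D(\lambda)=U(\lambda)-e^{\tilde Q(c_\lambda)-Q(c_\lambda)}\tilde U(\lambda).$$

By (A.2) and (A.4), $|D|\le e^{Cr}$ on $|\lambda|\le4r$. On $[r,2r]$ we have $Q(c_\lambda)\ge0$, so (3.2), (A.3) and (A.4) give

$$|D(\lambda)|\le\varepsilon^{1/2}+Ce^{Cr-\kappa r^2}\le C\varepsilon^\kappa .$$

Since $e^{Cr}$ grows more slowly than any power of $1/\varepsilon$, Lemma A.3(i) gives $|D(0)|\le C\varepsilon^\kappa$. Finally, $D(0)=e^{-Q(c)}\{\Lambda^\circ(c)-\tilde\Lambda^\circ(c)\}$. ∎

### A.1.3 Proof of Theorem 1

By Proposition 1, the two models share $(A,\Sigma)$, and hence $a$, $b_s$ and $Q$. Fix $n\ge4dK+1$. Condition (3.2) holds for every $\varepsilon>0$, so $\Lambda^\circ=\tilde\Lambda^\circ$ on the observable unit ball. By analyticity they agree at every observable $c$.

Let $\psi(a,b)$ be the difference between the cumulant generating functions of the centred vector $(Z_0,u_1)$ in the two models. Let $\phi(b)$ be the corresponding difference for the centred versions of $\eta$ and $\tilde\eta$. Taking logarithms in (3.1) shows that $\psi(a(c),b_1(c))+\sum_{s\ge2}\phi(b_s(c))$ is linear in the observable vector $c$. Its gradient at zero vanishes, so

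$$\psi(a(c),b_1(c))+\sum_{s=2}^N\phi(b_s(c))=0.\tag{A.5}$$

Neither $\psi$ nor $\phi$ depends on $n$. Take $c_s=\theta$ for all $s$, which is observable. Then $a(c)$ and $b_s(c)=\sum_{j=0}^{N-s}(H\Phi^jH^\top)^\top\theta$ are bounded uniformly in $n$, and

$$b_s(c)\to\Big(I-\sum_kA_k^\top\Big)^{-1}\theta\qquad\text{as }N-s\to\infty.$$

Divide (A.5) by $N$ and let $n\to\infty$. Since $\theta$ is arbitrary, $\phi\equiv0$. Now (A.5) and Lemma A.2(i) give $\psi\equiv0$.

The means also agree, because $\mathbb Ez_s=\mathbb E\bar z_t/S$ and $\mathbb Eu_s=(I-\sum_kA_k)\mathbb Ez_s$. Thus $(Z_0,u_1)$ has the same law in both models. The state $Z_0$ has a positive density, so $F=\tilde F$ almost everywhere. ∎

### A.1.4 Proof of Proposition 3

We may assume that $\varepsilon$ is small. All constants below are uniform over $\Theta$.

*Step 1: moment generating functions.* Let $O=(o_1,\dots,o_n)$ have dimension $d_O$. For smooth $h$ with compact support,

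$$\mathbb Eh(O)=(-1)^{d_O}\int P_\vartheta\,\partial_1\cdots\partial_{d_O}h\,dx .$$

Apply this to $h(x)=e^{\theta^\top x}\chi(x/r)$, where $r\ge1$ and $\chi$ is a smooth cutoff equal to one on the unit ball. The Cauchy–Schwarz inequality and the sub-Gaussian tails of $O$ give

$$|\mathbb Ee^{\theta^\top O}-\tilde{\mathbb E}e^{\theta^\top O}|\le Ce^{C|\theta|^2}\big(\varepsilon e^{Cr^2}+e^{-\kappa r^2}\big).$$

Taking $r^2$ to be a small multiple of $\log(1/\varepsilon)$ yields (3.2) with $C\varepsilon^\kappa$ in place of $\varepsilon$.

Proposition 2 applies with each $\eta_s$ equal to the point mass at $\nu$. Its constants are uniform for the following reason. For fixed coefficient vectors $v_t$ in the definition of $\mathcal E$, the vectors $c^*$, $M_s(c^*)$ and $\tilde M_s(c^*)$ depend continuously on the two skeletons. By compactness of $\mathcal K^2$, we can always choose $|c^*|\le C$ with $|M_s(c^*)|,|\tilde M_s(c^*)|\ge\kappa$. The constants of Definition 1 are then uniform too. Hence

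$$|\Lambda^\circ(c)-\tilde\Lambda^\circ(c)|\le C\varepsilon^\kappa\qquad(c\text{ observable},\ |c|\le1).\tag{A.6}$$

*Step 2: the linear part.* The functions in (A.6) have bounded third derivatives on the unit ball. By finite differences, the means and covariances of $O$ under the two counterfactual paths differ by at most $C\varepsilon^\kappa$.

After date 1, each counterfactual path is a linear VAR with an intercept. So for $t>K$, each of the sequences $\mathbb Eo_t$ and $\operatorname{Cov}(o_{t+k},o_t)$ equals its stationary value plus a transient in $t$. The transient is annihilated by the characteristic polynomial of $\Phi^S$ or of $\Phi^S\otimes\Phi^S$.

Apply the product of these four polynomials, two from each model, as a filter in $t$. The product has degree $2dK+2(dK)^2$ and bounded coefficients, and its value at one is bounded away from zero. Our choice of $n$ leaves room for lags $k\le2dK$. Thus the stationary means, and the skeleton autocovariances of $o_t$ at lags $0,\dots,2dK$, differ by at most $C\varepsilon^\kappa$.

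If these autocovariances agree, then all do. Indeed, their difference at lags $k\ge1$ satisfies the recurrence given by the polynomial $q$ of degree $2dK$. They are also continuous rational functions on $\mathcal K$.

We now use the Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6). If $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set and $h_2$ vanishes wherever $h_1$ does, then $|h_2|\le C|h_1|^\kappa$. On $\mathcal K^2$ this gives $|A-\tilde A|+|\Sigma-\tilde\Sigma|\le C\varepsilon^\kappa$. The stationary mean of $\bar z_t$ in the linear VAR is $S(I-\sum_kA_k)^{-1}\nu$, so the bound for $\nu$ follows.

*Step 3: Fourier transforms.* Let $\rho$ be the stationary density of $Z_0$. By (3.1),

$$\Lambda^\circ(c)=\exp\Big\{Q(c)+\nu^\top\sum_sb_s(c)\Big\}\,G(a(c),b_1(c)),\qquad G(a,b)=\int e^{a^\top Z+b^\top g(Z)}\rho(Z)\,dZ .$$

By Lemma A.2(i) and compactness, the image of the observable unit ball under $c\mapsto(a,b_1)$ contains a fixed ball about zero. Together with (A.6) and Step 2, this gives $|G-\tilde G|\le C\varepsilon^\kappa$ on that ball.

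Let $\sigma$ be the law of $(Z_0,g(Z_0))$ minus the law of $(Z_0,0)$. It is supported in a fixed bounded set, and its Laplace transform is $G(a,b)-G(a,0)$. Put $m=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. By Lemma A.3(ii), $\mathscr F(\sigma-\tilde\sigma)$ and its gradient are at most $Ce^{-\kappa m}$ on the ball of radius $\kappa m$. Differentiating in the second argument at zero gives

$$|\mathscr F(g\rho-\tilde g\tilde\rho)(\xi)|\le Ce^{-\kappa m}\qquad(|\xi|\le\kappa m).\tag{A.7}$$

Next, stationarity gives

$$\mathscr F\rho(\xi)=e^{i\nu^\top H\xi-\xi^\top H^\top\Sigma H\xi/2}\big\{\mathscr F\rho(\Phi^\top\xi)+\mathscr F\sigma(\Phi^\top\xi,H\xi)\big\}.$$

Let $\Delta=|\mathscr F(\rho-\tilde\rho)|$. The transforms $\mathscr F\rho$ and $\mathscr F\sigma$ are uniformly Lipschitz. Subtracting the identities for the two models therefore gives $\Delta(\xi)\le\Delta(\Phi^\top\xi)+Ce^{-\kappa m}$ for $|\xi|\le\kappa m$. Iterate this $\lceil m\rceil$ times, using $|\Phi^j|\le Ce^{-\kappa j}$ and $\Delta(\xi)\le C|\xi|$. After decreasing $\kappa$, we obtain (A.7) for $\rho-\tilde\rho$ as well.

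*Step 4: inversion.* Let $h$ be $\rho-\tilde\rho$ or $g\rho-\tilde g\tilde\rho$. By Lemma A.1, its $p$-Hölder norm is bounded. Take a Schwartz kernel whose Fourier transform equals one near zero and vanishes outside the unit ball. Convolve $h$ with it at bandwidth $1/(\kappa m)$.

The convolution is at most $Cm^{dK}e^{-\kappa m}$ by Step 3. It differs from $h$ by at most $Cm^{-p}$ by Taylor's theorem. Hence $\|h\|_\infty\le Cm^{-p}$. Finally,

$$\rho\,|g-\tilde g|\le|g\rho-\tilde g\tilde\rho|+B|\rho-\tilde\rho| ,$$

and $\rho\ge\kappa$ on $[-R,R]^{dK}$. ∎

### A.1.5 Proof of Theorem 2

(i) By the geometric ergodicity in Lemma A.1, $\operatorname{Var}\widehat P(x)\le C/T$ uniformly in $x$ and $\vartheta$. Hence $\mathbb E\mathcal D^2(\widehat P,P_\vartheta)\le C/T$. By the definition of $\widehat\vartheta$,

$$\mathcal D(P_{\widehat\vartheta},P_\vartheta)\le2\mathcal D(\widehat P,P_\vartheta)+1/T .$$

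This is at most $T^{-1/4}$ outside an event of probability at most $CT^{-1/2}$. Proposition 3 and the boundedness of $\Theta$ give the claim.

(ii) Fix $(A,\Sigma)\in\mathcal K$ and $\nu=0$. Let the summed coordinate be the first one, and denote it by $y_s$.

*Step 1: two alternatives.* Put

$$h=\frac{R}{4\log\log T},\qquad\omega=\frac{2\log T}{h},\qquad\chi(x)=\exp\{1-\cosh(x/h)\}.$$

Then $|\chi|\le e$ on the strip $|\operatorname{Im}x|\le h$. For large $T$, also $\chi(x)\le T^{-2}$ for real $x$ with $|x|\ge R/2$. For a fixed unit vector $v$ and $\alpha\in\{0,2\pi/S\}$, define

$$g_\alpha(Z)=\kappa_0\,\omega^{-p}\cos(\omega Z^{(1)}+\alpha)\prod_{j=1}^{dK}\chi(Z^{(j)})\;v .$$

Since $1/h\le\omega$, its derivatives of order $j$ are $O(\kappa_0\omega^{j-p})$. Multiply $g_\alpha$ by a fixed smooth cutoff that equals one on $[-R/2,R/2]^{dK}$ and vanishes outside $[-R,R]^{dK}$. For small $\kappa_0$ this gives two elements of $\Theta$. Their values at the origin differ by $\kappa_0\omega^{-p}\{1-\cos(2\pi/S)\}$. By Le Cam's two-point bound, it suffices to show that the total variation distance between the two laws of the data tends to zero.

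We make three changes, each at a cost of $o(1)$ in total variation.

- Start both chains from the zero state $T$ periods before the sample. This costs $O(e^{-\kappa T})$ by Lemma A.1.
- Remove the cutoff. This changes each of $O(T)$ conditional means by $O(T^{-2})$.
- Use $\alpha=0$ in the very first transition of both chains. This costs $O(\omega^{-p})$.

Now pass from one chain to the other in $2T$ stages. Each stage changes $\alpha$ in the terms $g_\alpha(Z_s)$ for the dates $s$ of a single period. It is enough to show that each stage costs $O(T^{-2})$.

*Step 2: one stage.* Renumber the dates of the period as $1,\dots,S$, and condition on the earlier path. The density of $z=(z_1,\dots,z_{S+K})$ is a product of Gaussian factors. It can be written as

$$\Psi(z;\ \omega y_1+\alpha,\dots,\omega y_S+\alpha),$$

where $\Psi(z;\tau)$ is obtained by replacing the $S$ cosines of this period by $\cos\tau_1,\dots,\cos\tau_S$. The function $\Psi$ is the same before and after the stage. It is $2\pi$-periodic in each $\tau_j$ and entire in $y=(y_1,\dots,y_S)$ and $\tau$.

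Suppose that $|\operatorname{Im}y_j|\le h$ and $|\operatorname{Im}\tau_j|\le1$ for all $j$. The argument of each Gaussian factor then differs from $\operatorname{Re}e_s$ by a bounded complex vector. Thus $|\Psi|\le C\prod_s\varphi_{2\Sigma}(\operatorname{Re}e_s)$, and the product has integral one over $\operatorname{Re}z$. Expanding in $\tau$, the density becomes

$$\sum_{k\in\mathbb Z^S}\Psi_k(z)\,e^{i\omega k^\top y}\,e^{i\alpha(k_1+\dots+k_S)},\qquad|\Psi_k(z)|\le Ce^{-\sum_j|k_j|}\prod_s\varphi_{2\Sigma}(\operatorname{Re}e_s).$$

Integrate out $y$ with $y_1+\dots+y_S$ held fixed. The remaining variables determine all the information in the data about these dates, as well as the state $Z_{S+K}$. Later transitions are unaffected by the stage, so it suffices to compare these two marginal densities.

If $k_1=\dots=k_S$, the term is the same for both values of $\alpha$. Otherwise $k_j\ne k_l$ for some $j$ and $l$. The integral then contains the line $(y_j+x,\,y_l-x)$, $x\in\mathbb R$. Shift this line to $\operatorname{Im}x=h\operatorname{sign}(k_j-k_l)$, as the Gaussian bound permits. This produces a factor of modulus at most $e^{-\omega h}=T^{-2}$.

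Summing over $k$, the two marginal densities differ by at most $CT^{-2}$ in $L^1$, uniformly in the earlier path. ∎

## A.2 Auxiliary Lemmas

**Lemma A.1 (Stationary law).** *Under Assumptions 1 and 2(i), the chain $Z_s$ has a unique stationary law, with a density $\rho$ that is bounded away from zero on bounded sets. The law of $Z_j$ given $Z_0=Z$ is within $C(1+|Z|)e^{-\kappa j}$ of it in total variation. The stationary chain stays within distance $C$ of the stationary skeleton driven by the same shocks. On $\Theta$, the constants are uniform and the $p$-Hölder norm of $\rho$ is bounded.*

*Proof.* Choose $j_0\ge K$ with $|\Phi^{j_0}|\le1/2$. Then $\mathbb E(|Z_{j_0}|\mid Z_0)\le|Z_0|/2+C$. The density of $Z_K$ given $Z_0$ is

$$\prod_{s=1}^K\int\varphi_\Sigma(z_s-AZ_{s-1}-u)\,F(Z_{s-1},du),$$

which is bounded below when $Z_0$ and $Z_K$ are bounded. So the $j_0$-step kernel satisfies a geometric drift condition, and a minorization on each bounded set. Harris' theorem (Hairer and Mattingly, 2011) gives the stationary law and the convergence bound, with constants depending only on those in these two conditions.

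The comparison with the skeleton follows from $Z_s=\sum_{j\ge0}\Phi^jH^\top(\epsilon_{s-j}+u_{s-j})$. Finally, $\rho$ is the average of the displayed density over $Z_0$, which gives its lower bound. On $\Theta$, each factor is $\varphi_\Sigma$ composed with the sum of an affine map and a $p$-Hölder map. Its $p$-Hölder norm is therefore bounded uniformly in $Z_0$, and so is that of the product. ∎

**Lemma A.2 (Observable directions).** *Suppose that Assumption 1 holds.*

*(i) If $n\ge dK+1$, the map $c\mapsto(a(c),b_1(c))$ sends the observable vectors onto $\mathbb R^{dK}\times\mathbb R^d$.*

*(ii) Let $q(x)=\sum_{j=0}^kq_jx^j$ be a real monic polynomial with all zeros in $0<|x|<1$ and $q(\Phi^S)=0$. Let $n\ge2k+1$, and let $\mathcal E$ be the space of $c$ such that*

$$\ell_c=\sum_{t=1}^{k+1}v_t^\top\sum_{j=0}^kq_j\bar z_{t+j}\qquad\text{for some }v_1,\dots,v_{k+1}\in\mathbb R^d .$$

*Then $a=0$ on $\mathcal E$, and for each $1\le s\le N$ the map $M_s$ has rank at least $d$ on $\mathcal E$.*

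*Proof.* (i) Let $(V,u)$ be orthogonal to the image. Consider the path with $Z_0=V$, $e_1=u$ and $e_s=0$ for $s\ge2$. By (2.3), $\bar z_t=0$ for all $t\le n$. For $t\ge2$,

$$\bar z_t=J\Phi^{S(t-2)}X,\qquad X=w(\Phi)\Phi^{S-1}Z_1 .$$

By the Cayley–Hamilton theorem, $J\Phi^{Sj}X=0$ for all $j\ge0$. If $K=1$, this says that $X=0$. If $K\ge2$, Assumption 1 makes $\Phi$ a polynomial in $\Phi^S$, by Hermite interpolation of local branches of the $S$-th root. Then $J\Phi^jX=0$ for $0\le j<K$, and these vectors are the blocks of $X$.

In both cases $X=0$. Since $\Phi$ and $w(\Phi)$ are invertible, $Z_1=0$, and the path vanishes from date $2-K$ onwards. Finally $z_{1-K}=\bar z_1=0$, so $(V,u)=0$.

(ii) A path with zero residuals has $\bar z_t=Jw(\Phi)\Phi^{S(t-1)}Z_0$. Since $q(\Phi^S)=0$, this gives $a=0$ on $\mathcal E$.

Take $v_1=v\ne0$ and all other $v_t=0$. We claim that $M_s\ne0$ for $1\le s\le S$ and for $s>(k+1)S$. Placing $v$ in position $t$ instead delays the sequences $b_s$ and $M_s$ by $(t-1)S$ dates. So the claim provides, for every $s$, a $d$-dimensional subspace of $\mathcal E$ on which $M_s$ is injective.

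*Late dates.* In the stationary skeleton, $\ell_c=\sum_sb_s^\top\epsilon_s$, so $M_s=\operatorname{Cov}(Z_s,\ell_c)$. Let $\Gamma$ be the skeleton covariance of $Z_s$, which is positive definite. For $s>(k+1)S$,

$$M_s=\sum_j\Phi^{s-j}\Gamma H^\top c_j=\Phi^{s+K-1}w(\Phi^{-1})\,q(\Phi^{-S})\,\Gamma H^\top v .$$

The eigenvalues of $\Phi^{-1}$ lie outside the closed unit disc, where neither $w$ nor $q$ vanishes. Hence $M_s\ne0$.

*Early dates.* Suppose that $M_s=0$ for some $s\le S$. Put $b_j^*=b_j$ for $1\le j\le s$ and $b_j^*=0$ for $j>s$. Let $\mu$ be the path with zero initial state and residuals $\Sigma b_j^*$. Its state at date $s$ is $M_s=0$, so $\mu_j=0$ unless $1\le j\le s-K$.

The path $j\mapsto\mu_j-\mu_{j+1}$ is therefore supported in $I_1$ and sums to zero, so $\ell_c$ vanishes on it. Its residuals are $\Sigma(b_j^*-b_{j+1}^*)$. Since $a(c)=0$, identity (2.3) gives

$$0=\sum_{j\ge1}b_j^{*\top}\Sigma(b_j^*-b_{j+1}^*)=\frac12b_1^\top\Sigma b_1+\frac12\sum_{j\ge1}(b_j^*-b_{j+1}^*)^\top\Sigma(b_j^*-b_{j+1}^*).$$

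Hence $b_1=0$. But applying (2.3) to paths that are nonzero only at date $1-K$ gives $q_0v=-A_K^\top b_1$. As $q_0\ne0$, this contradicts $v\ne0$. ∎

**Lemma A.3 (Propagation of smallness).**

*(i) There is an absolute constant $\beta\in(0,1)$ with the following property. If $h$ is entire, $|h|\le M$ on $|\lambda|\le4r$, and $|h|\le\delta\le M$ on $[r,2r]$, then $|h|\le\delta^\beta M^{1-\beta}$ on $|\lambda|\le2r$.*

*(ii) Let $\sigma$ be a signed measure on a Euclidean space, of total variation at most $C_1$ and supported in $|x|\le C_1$. Suppose that $|\int e^{\theta^\top x}d\sigma|\le\varepsilon\le e^{-3}$ for all real $\theta$ with $|\theta|\le\kappa_1$. Put $m=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then*

$$|\mathscr F\sigma(\xi)|+|\nabla\mathscr F\sigma(\xi)|\le Ce^{-\kappa m}\qquad(|\xi|\le\kappa m),$$

*with constants depending only on $C_1$, $\kappa_1$ and the dimension.*

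*Proof.* (i) This is the two-constants theorem (Ransford, 1995) for the disc slit along $[r,2r]$. The harmonic measure of the slit is bounded below on $|\lambda|\le2r$, and by scaling the bound does not depend on $r$.

(ii) Fix $\theta$ with $|\theta|=\kappa_1$, and write $h(\lambda)=\int e^{\lambda\theta^\top x}d\sigma=\sum_kh_k\lambda^k$. Part (i) with $r=1/2$ and Cauchy's estimate give $|h_k|\le C\varepsilon^\beta$. The bounded support gives $|h_k|\le C^{k+1}/k!$.

Use the first bound for $k\le\beta m/2$ and the second for larger $k$. For $|\lambda|\le\kappa m$ with $\kappa$ small,

$$|h(\lambda)|\le Cm\,\varepsilon^{\beta/2}+Ce^{-\beta m/2}.$$

Imaginary values of $\lambda$ give the bound on $\mathscr F\sigma$. The second derivatives of $\mathscr F\sigma$ are bounded, so finite differences give the bound on its gradient, after decreasing $\kappa$. ∎
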